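# Generic Discretizable Distance Geometry Without Choosing an Order: Theory, Algorithms and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main application of the referenced vertex ordering problem is to select, for a distance geometry graph $G$, an order whose branch-and-prune tree is small. Let $T^*(G)$ be the minimum, over all discretization orders, of the worst-case size of this tree on generic instances. We work in fixed dimension, with exact distances and unit-cost real arithmetic. We prove that every generic instance on $n$ vertices can be solved in $O(n^3\,T^*(G))$ operations, after a polynomial-time preprocessing of the graph. The algorithm replaces the single order with a sequence of incomplete orders, each of which reveals a new distance. A variant uses only ordinary branch-and-prune and polynomial memory, and takes $O(n^4\,T^*(G)^{1+\varepsilon})$ operations. In dimension at least two, no ordering method has a comparable guarantee: unless FPT = W[P], an order with tree size polynomial in $T^*(G)$ cannot be found in time polynomial in $T^*(G)$. In these dimensions we also give graphs on which our algorithms are polynomial while every order yields $2^{\Omega(\sqrt n)}$ nodes. On other graphs $T^*(G)=O(n)$, while every order that minimizes the number of partially-referenced vertices yields $2^{\Omega(n)}$ nodes.

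*Key words.* Vertex ordering, Distance geometry, Branch-and-prune, Generic rigidity, Inapproximability.

## 1. Introduction

Picture a surveyor who draws a map from a list of distances between landmarks. A landmark measured from three landmarks already on the map has one possible position. A landmark measured from only two has two, and she must keep a draft for each. Whenever a later measurement contradicts some drafts, she throws them away. Her workload depends heavily on the order in which she treats the landmarks, so it seems that her first task is to find a good order.

The surveyor is running the *branch-and-prune* algorithm (BP) [14, 17]. Her first task is what motivates the problem MIN REVORDER of Omer and Mucherino [20], in which one minimizes the number of ambiguous steps. We show that, for generic data, this task can be skipped. She can do as well as with the best order, up to a polynomial factor, even though a good order is intractable to find.

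### 1.1. Problem statement and notations

The dimension $K\ge1$ is fixed, and hidden constants may depend on it. Let $G=(V,E)$ be a simple graph with $n>K$ vertices. A *generic instance* on $G$ consists of the exact edge lengths of an unknown map $p:V\to\mathbb R^K$ whose coordinates are algebraically independent over $\mathbb Q$. Almost every $p$ has this property. To *solve* the instance is to list, up to isometry, all maps $V\to\mathbb R^K$ with these edge lengths. Arithmetic operations, square roots and comparisons of real numbers have unit cost.

**Definition 1.1** (Ordered graphs). An *ordered graph* is a graph $H$ on a subset of $V$, with a total order on its vertices, such that:

- the first $K$ vertices form a clique, called the *seed*;
- every other vertex has at least $K$ earlier neighbors, called its *references*.

A vertex outside the seed is *double* (or partially-referenced) if it has exactly $K$ references, and *full* otherwise. The number of doubles is $\Delta(H)$. The *prefix* $H_{\le i}$ is induced by the first $i\ge K$ vertices. An inclusion $Q\subseteq H$ refers to vertices and edges, not to orders.

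An order that makes $G$ an ordered graph is a *discretization order*, and $G$ is *discretizable* if it has one. Minimizing $\Delta$ over these orders is the problem MIN DOUBLE, that is, MIN REVORDER with $L=K$ and $U=K+1$.

For $x\in\mathbb C^K$ we write $\|x\|^2=\sum_i x_i^2$. A *realization* of $H$ is a map $q:V(H)\to\mathbb C^K$ that agrees with $p$ on the seed and satisfies

$$\|q(u)-q(v)\|^2=\|p(u)-p(v)\|^2\tag{1.1}$$

for every edge $uv$ of $H$. The set of realizations is $\mathcal R(H)$. The nodes at level $i$ of the BP tree are the real elements of $\mathcal R(H_{\le i})$. An algorithm places the seed at an arbitrary congruent position, which only changes the realizations by an isometry. We define the *size* and the *width* of $H$ by

$$T(H)=\sum_i|\mathcal R(H_{\le i})|,\qquad w(H)=\max_i\,\log_2|\mathcal R(H_{\le i})|.$$

By Theorem 2.2 below, these numbers do not depend on $p$, and $T(H)$ is exactly the maximum size of the BP tree over generic instances. Their minima over the discretization orders of $G$ are denoted $T^*(G)$ and $w^*(G)$. Thus $T^*(G)$ is the best guarantee attainable by any order chosen from the unweighted graph.

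**Definition 1.2** (Schedules). A pair $uv$ of vertices of $H$ is *implied* by $H$ if (1.1) holds for all $q\in\mathcal R(H)$. A *schedule* of $G$ is a sequence $Q_1,\dots,Q_m$ of ordered graphs such that $V(Q_m)=V$ and every edge of $Q_j$ belongs to $G$ or is implied by some $Q_i$ with $i<j$. Let $\omega(G)$ be the minimum of $\max_j w(Q_j)$ over all schedules.

A schedule solves the instance as follows. For $j<m$, find one real realization of $Q_j$ and read from it the implied lengths needed later. Then list the real realizations of $Q_m$, and keep those that satisfy the edges of $G$. No solution is lost: by induction on $j$, every solution restricts, up to isometry, to a realization of $Q_j$.

Schedules thus model BP with arbitrary restarts and with learning of distances. A discretization order is a schedule with one member, so

$$2^{\omega(G)}\le 2^{w^*(G)}\le T^*(G)\le n\,2^{w^*(G)}.\tag{1.2}$$

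### 1.2. State of the art and contributions

A discretization order can be found greedily [13], but minimizing the number of partially-referenced vertices is NP-hard [19]. Exact methods were developed in [18, 15, 20]. Their objectives record where the tree branches, and ignore the branches that are later pruned.

The true size of the tree is understood for restricted orders. Da Rocha, Souza, Liberti and Lavor [4] determine it when every vertex has $K$ pairwise adjacent references; see also [8]. Without that condition, the number of real realizations depends on the distances [1].

Two earlier lines of work avoid traversing the whole tree. The Sweeps algorithms [9] keep a finite set of candidate positions for each vertex, and select their order heuristically. The SBBU algorithm [10] treats one pruning edge at a time, for orders in which each vertex is adjacent to its $K$ immediate predecessors. For a given vertex order of that kind, Souza, da Rocha and Lavor [21] compute the best sequence of pruning edges in polynomial time. We share with these works the idea of resolving ambiguities locally. To our knowledge, no previous algorithm is guaranteed to run in time polynomial in $T^*(G)$.

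Our main result gives a linear dependence.

**Theorem 1.3.** *Fix $K\ge1$. For every graph $G$ that has a schedule, after a polynomial-time preprocessing of $G$, every generic instance on $G$ can be solved in $O(n^3\,2^{\omega(G)})$ operations. If $G$ is discretizable, this is $O(n^3\,T^*(G))$.*

This algorithm stores lists of length $O(2^{\omega(G)})$. The next result avoids them and uses BP as a black box.

**Theorem 1.4.** *Fix $K\ge1$ and $\varepsilon>0$. Given a graph $G$ that has a schedule, one can compute in polynomial time a schedule with at most $n^2$ members, each with at most $(1+\varepsilon)\omega(G)+1$ doubles. Depth-first BP on these members solves every generic instance in $O(n^4\,2^{(1+\varepsilon)\omega(G)})$ operations and polynomial memory.*

Such guarantees cannot be obtained by improving the methods that select one order.

**Theorem 1.5.** *Fix $K\ge2$.*

1. *Unless* FPT = W[P], *for no constant $\alpha$ is there an algorithm that, given a discretizable graph $G$, returns in time $O(T^*(G)^\alpha)$ a discretization order of size at most $T^*(G)^\alpha$.*
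2. *Unless* P = NP, *for no $\delta\in(0,1)$ is there a polynomial-time algorithm that, given a discretizable graph $G$, returns a discretization order of width at most $2^{(\log n)^{1-\delta}}w^*(G)$.*
3. *There are arbitrarily large discretizable graphs with $\omega(G)\le4$ whose BP tree has $2^{\Omega(\sqrt n)}$ nodes for every order and every generic instance.*
4. *There are arbitrarily large graphs with $T^*(G)\le16n$ whose BP tree has $2^{\Omega(n)}$ nodes for every optimal solution of* MIN DOUBLE *and every generic instance.*

The algorithms rest on a locality property. If a set of vertices has only $2^c$ joint positions in the realizations of an ordered graph, then, once the implied distances are known, these positions can be generated with $c$ binary choices. The rest of the graph need not be enumerated. Moreover, $c$ can only decrease when the graph grows, so a greedy strategy never has to undo a step.

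Section 2 establishes this property. Section 3 describes the algorithms and proves Theorems 1.3 and 1.4. Section 4 proves Theorem 1.5.

## 2. The size of a branch-and-prune tree

### 2.1. Adding one vertex

Let $a_1,\dots,a_K\in\mathbb C^K$ have algebraically independent coordinates. Their affine hull is a hyperplane with a normal vector $\nu$ such that $\|\nu\|^2\neq0$. Write $x=y+h\nu$ with $y$ in the hyperplane. The *sphere system* $\|x-a_i\|^2=d_i$, $1\le i\le K$, determines $y$ and $h^2$. Its solutions are therefore algebraic over $\mathbb Q(a,d)$. There are two of them, or a single one that lies in the hyperplane. An *isometry* of $\mathbb C^K$ is a map $x\mapsto Mx+b$ with $M^{\mathsf T}M=I$.

Parts (a) and (b) of the next lemma are standard in rigidity theory (see [5]). Part (c) is a form of the vertex-removal argument of Jackson, Jordán and Szabadka [12] and Tanigawa [22]. We include a direct proof.

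**Lemma 2.1.** *Let $H$ be an ordered graph whose last vertex $v$ is outside the seed, and let $R$ be the set of references of $v$.*

*(a) The coordinates of any $q\in\mathcal R(H)$ are algebraically independent over $\mathbb Q$, and algebraic over $\mathbb Q(p|_{V(H)})$.*

*(b) Each realization of $H-v$ has exactly two extensions to $H$ if $v$ is double, and at most one if $v$ is full.*

*(c) If $v$ is full, every pair in $R$ is implied by $H$.*

*(d) Two realizations of $H$ that agree at $v$ agree on $R$.*

*Proof.* We argue by induction; statement (a) is trivial for the seed alone. Let $F$ be the algebraic closure of $\mathbb Q(p|_{V(H)-v})$ in $\mathbb C$. Every $q\in\mathcal R(H-v)$ has algebraically independent coordinates, all in $F$.

Choose $K$ references of $v$, and let $d$ be the vector of their squared distances to $v$ under $p$. The point $p(v)$ has transcendence degree $K$ over $F$ and is algebraic over $F(d)$. Hence $d$ has transcendence degree $K$ over $F$.

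Let $x$ solve the sphere system with centers given by $q$ and squared radii $d$. Then $x$ is algebraic over $F(d)$, and $F(d)\subseteq F(x)$. So the coordinates of $x$ are algebraically independent over $F$, which proves (a). In particular $x$ is not in the hyperplane of the centers, and the system has two solutions. A point is determined by its squared distances to $K+1$ affinely independent points, so (b) follows.

For (c), let $q\in\mathcal R(H)$. Let $a_0,\dots,a_k$ and $a'_0,\dots,a'_k$, with $k\ge K$, be the positions of the references under $p$ and $q$. We have

$$\|q(v)-a_i'\|^2=\|p(v)-a_i\|^2\qquad(0\le i\le k).$$

Subtracting equation $0$ from equations $1,\dots,K$ gives $q(v)=\varphi(p(v))$ for an affine map $\varphi$ with coefficients in $F$. The polynomials $\|\varphi(X)-a'_i\|^2-\|X-a_i\|^2$ have coefficients in $F$ and vanish at $p(v)$, so they are zero. Their quadratic part shows that $\varphi$ is an isometry. Then $\|X-\varphi^{-1}(a_i')\|^2=\|X-a_i\|^2$ identically, so $a'_i=\varphi(a_i)$ for all $i$.

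For (d), suppose that $q(v)=q'(v)$, and let $u\in R$. The polynomial $\|X-q(u)\|^2-\|X-q'(u)\|^2$ has coefficients in $F$ and vanishes at $q(v)$. It is therefore zero, and $q(u)=q'(u)$. □

The lemma applies to any vertex outside the seed, by passing to the prefix that ends there. In particular $|\mathcal R(H)|\le2^{\Delta(H)}$.

### 2.2. The closure of an ordered graph

An ordered graph is *closed* if the references of each full vertex form a clique. The *closure* $\mathrm{cl}(H)$ is obtained by scanning the vertices from last to first. Whenever the scanned vertex is full in the current graph, its references are made into a clique. A vertex gains no reference after it is scanned. Hence $\mathrm{cl}(H)$ is the smallest closed supergraph of $H$ with the same vertices and order.

**Theorem 2.2.** *For every ordered graph $H$,*

$$\mathcal R(H)=\mathcal R(\mathrm{cl}(H))\qquad\text{and}\qquad|\mathcal R(H)|=2^{\Delta(\mathrm{cl}(H))}.$$

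*If $H$ is closed, every realization of a prefix extends to $H$.*

*For any $H$, there is a generic $p$ for which all realizations of all prefixes are real. This holds for every generic $p$ if each vertex outside the seed has $K$ pairwise adjacent references.*

*Proof.* By Lemma 2.1(c), each step of the scan adds only implied pairs, so the realizations do not change.

Let $v$ be a full vertex of a closed graph, and let $q$ realize the prefix before $v$. The references of $v$ form a clique with at least $K+1$ vertices, so some isometry $\varphi$ maps their positions under $p$ to their positions under $q$. Then $q(v)=\varphi(p(v))$ extends $q$. Together with Lemma 2.1(b), this gives the extension property and the count.

To make all realizations real, we use large radii as in [5, Section 4.1] and choose $p$ one vertex at a time. Suppose that the realizations of the prefix before $v$ are real, and fix $K$ references of $v$. Let $\rho$ exceed the circumradius of these references in each of these finitely many realizations. In each of them, the $K$ spheres of radius $\rho$ meet in two distinct real points, and this persists for radii close to $\rho$. It suffices to take $p(v)$ generic and close to a point at distance $\rho$ from the $K$ references.

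If the $K$ references are pairwise adjacent, their positions in any real realization are congruent to those under $p$. Both intersection points are then real for every generic choice of $p(v)$. □

In particular, $T(H)$ and $w(H)$ are computable in polynomial time.

### 2.3. Locality and monotonicity

For $X\subseteq V(H)$, let $A_H(X)$ be the smallest set that contains $X$, the seed, and the references of each of its elements. Let $D_H(X)$ be the set of doubles in $A_H(X)$. For $X,B\subseteq V(H)$, the *cost of $X$ given $B$* is

$$c_H(X\mid B)=|D_H(X)\setminus D_H(B)|.$$

A set $A$ is *ancestral* if $A_H(A)=A$. In that case $H[A]$ is an ordered graph, which is closed if $H$ is. Moving $A$ to the front of the order changes no set of references.

**Proposition 2.3.** *Let $H$ be closed. The realizations of $H$ that agree with $p$ on $B$ have exactly $2^{c_H(X\mid B)}$ distinct restrictions to $X$.*

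*Proof.* By Lemma 2.1(d), two realizations agree on a set $Y$ if and only if they agree on $A_H(Y)$. We may thus count the restrictions to $A_H(X\cup B)$ of the realizations that agree with $p$ on $A_H(B)$.

Reorder $H$ so that $A_H(B)$ comes first and $A_H(X)\setminus A_H(B)$ comes next. The graph is still closed. By Lemma 2.1(b) and Theorem 2.2, each double of the second group has two positions, each of its full vertices has one, and every outcome extends to $H$. □

**Corollary 2.4.** *Let $Q\subseteq H$ be ordered graphs with the same seed, but possibly different orders. Assume that $H$ is closed, and let $X\subseteq V(Q)$.*

*(a) If $Q$ is closed and $B\subseteq V(Q)$, then $c_H(X\mid B)\le c_Q(X\mid B)$.*

*(b) For every $B\subseteq V(H)$, we have $c_H(X\mid B)\le|D_Q(X)\setminus B|$.*

*(c) Every $u\in A_Q(X)$ satisfies $D_H(u)\subseteq D_H(X)$.*

*Proof.* Realizations of $H$ restrict to realizations of $Q$, so Proposition 2.3 gives (a).

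For (b), consider the realizations of $H$ that agree with $p$ on $B$, and follow $A_Q(X)$ in the order of $Q$. There are at most two choices at a double of $Q$ outside $B$, and one choice elsewhere. Proposition 2.3 gives the bound.

For (c), Lemma 2.1(d) applied in $Q$ shows that a realization of $H$ that agrees with $p$ on $X$ also does so at $u$. Hence $c_H(u\mid X)=0$. □

## 3. A greedy scheme for computing schedules

### 3.1. Preliminary definitions

The algorithm maintains a graph $G'\supseteq G$ on $V$. Its edges are the pairs whose lengths will be known at the current point of the schedule.

**Definition 3.1.** The graph $G'$ is *saturated* if any two vertices that are both adjacent to all vertices of a $(K+1)$-clique are adjacent. An ordered graph $Q\subseteq G'$ is *useful* if $V(Q)=V$ or $\mathrm{cl}(Q)\not\subseteq G'$.

A useful graph either ends the schedule or reveals a new distance. In a saturated graph, the closure detects every opportunity to learn a distance.

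**Lemma 3.2.** *If $G'$ is saturated and $H\subseteq G'$ is closed, every pair implied by $H$ is an edge of $G'$.*

*Proof.* Let $uv$ be implied, with $u$ before $v$. We use induction on the rank of $v$, and may assume that $uv$ is not an edge of $H$. Then $v$ is outside the seed, and $\mathcal R(H+uv)=\mathcal R(H)$.

If $v$ were double in $H$, we would have $|\mathcal R(H+uv)|\le2^{\Delta(H)-1}$, contrary to Theorem 2.2. So the references of $v$ in $H$ form a clique $R$ with at least $K+1$ vertices, and $u\notin R$. By Lemma 2.1(c) in $H+uv$, every pair $uz$ with $z\in R$ is implied by $H$. These pairs are edges of $G'$ by induction, and saturation gives $uv\in E(G')$. □

The next proposition turns a bound on the width into a bound on the number of doubles.

**Proposition 3.3.** *If $G$ has a schedule, every saturated graph $G'\supseteq G$ contains a useful graph with at most $\omega(G)$ doubles.*

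*Proof.* Let $Q_1,\dots,Q_m$ be an optimal schedule. If $\mathrm{cl}(Q_j)\subseteq G'$ for all $j$, then $\mathrm{cl}(Q_m)$ is useful and has $\log_2|\mathcal R(Q_m)|\le\omega(G)$ doubles.

Otherwise, take the least $j$ with $\mathrm{cl}(Q_j)\not\subseteq G'$. By Lemma 3.2, all pairs implied by earlier members are in $G'$, so $Q_j\subseteq G'$. Let $P$ be the shortest prefix of $Q_j$ with $\mathrm{cl}(P)\not\subseteq G'$, let $v$ be its last vertex, and put $Q=P\cup\mathrm{cl}(P-v)$.

Then $Q\subseteq G'$ and $\mathrm{cl}(Q)=\mathrm{cl}(P)$. So $Q$ is useful and is not closed. Since $Q-v$ is closed, $v$ is full. Therefore $\Delta(Q)=\Delta(\mathrm{cl}(P-v))=\log_2|\mathcal R(P-v)|\le\omega(G)$. □

### 3.2. Search for a useful graph

Given an ordered graph $H\subseteq G'$, a *move* is a pair $(v,R)$ such that $R\subseteq V(H)$ consists of $K$ neighbors of $v$ in $G'$, and some edge between $v$ and $R$ is missing from $H$. The vertex $v$ may or may not belong to $H$.

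Algorithm 1 performs cheap moves in any order, and stops as soon as one of them reveals a new distance. For Theorem 1.3, only the case $j=0$ is needed, and there is no recursion. When $j>0$, the algorithm spends only half of its budget on moves. If this is not enough, it guesses one expensive set of references and continues with the remaining budget.

```
data: a saturated graph G', an integer w
function search(H, r, j):
 1  B ← V(H);   θ ← r if j = 0, and ⌊r/2⌋ otherwise
 2  while there is a move (v,R) with c_H(R|B) ≤ θ do
 3      if v ∉ V(H) then append v to H, with references R
 4      else
 5          Z ← H[A_H(R ∪ {v})] plus all edges between v and R
 6          if cl(Z) ⊄ G' then return Z
 7          H ← H ∪ cl(Z)
 8  if V(H) = V and Δ(H) ≤ w then return H
 9  if j > 0 then
10      for each K-set R ⊆ V(H) with θ < c_H(R|B) ≤ r do
11          B' ← {u ∈ V(H) : D_H(u) ⊆ D_H(B ∪ R)}
12          if search(H[B'], r − c_H(R|B), j − 1) succeeds
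                then return its result
13  fail
```
**Algorithm 1:** Search for a useful graph. The graph $Z$ inherits the order of $H$.

The initial call is `search`$(S,w,J)$, where $S$ is a $K$-clique of $G'$ and $J\ge0$ is a fixed integer. Each iteration of the while loop adds an edge to $H$, and each call makes at most $n^K$ recursive calls. The running time is thus polynomial.

**Proposition 3.4.** *A successful call* `search`$(S,w,J)$ *returns one of the following:*

- *at line 8, a closed graph $H\subseteq G'$ on $V$ with $\Delta(H)\le w$;*
- *at line 6, a graph $Z\subseteq G'$ with $\mathrm{cl}(Z)\not\subseteq G'$ and $\Delta(Z)\le(1+2^{-J})w+1$.*

*In the second case, if $J=0$, the current graph $H$ is closed and the current move satisfies $|D_H(R)|\le w$ and $|D_H(v)|\le w+1$.*

*Proof.* We first check that $H$ is always a closed subgraph of $G'$. This is clear at line 3. At line 7, the set $V(Z)$ is ancestral. Its vertices get the references they have in $\mathrm{cl}(Z)$, and the other vertices keep theirs. At line 12, the set $B'$ is ancestral.

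Next, we show that each call starts with $\Delta(H)+r\le w$. This is true initially. If it is true at the start of a call, Corollary 2.4(a) gives

$$|D_H(B)|=c_H(B\mid S)\le w-r\tag{3.1}$$

throughout that call. The doubles of $H[B']$ are the elements of $D_H(B\cup R)$, whose number is $|D_H(B)|+c_H(R\mid B)$. So the inequality passes to the recursive calls.

Within a call, every vertex $v$ of $H$ satisfies $c_H(v\mid B)\le\theta+1$. This is trivial for $v\in B$. For the other vertices it holds when they are appended, and it persists by Corollary 2.4(a). At line 6 we therefore have

$$\Delta(Z)\le|D_H(B)|+c_H(R\mid B)+c_H(v\mid B)\le w-r+2\theta+1.$$

If $j>0$, this is at most $w+1$. If $j=0$, it equals $w+r+1$, and $r\le2^{-J}w$ because every recursive call at least halves $r$. Finally, when $J=0$ we have $B=S$ and $\theta=w$, which gives the last assertion. □

**Proposition 3.5.** *If $G'$ contains a useful graph $Q$ with seed $S$ and $\Delta(Q)\le w$, then* `search`$(S,w,J)$ *succeeds.*

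*Proof.* Say that a call is *good* if at most $r$ doubles of $Q$ lie outside its set $B$. The initial call is good. We prove by induction on $j$ that every good call succeeds. We may assume that its while loop ends without returning, and we consider $H$ at that time.

Suppose first that $Q\subseteq H$. Every edge of $\mathrm{cl}(Q)$ is implied by $Q$, hence by $H$, and so lies in $G'$ by Lemma 3.2. Since $Q$ is useful, $V(Q)=V$. Then $\mathcal R(H)\subseteq\mathcal R(Q)$, so $2^{\Delta(H)}\le2^{\Delta(Q)}$ and line 8 succeeds.

Otherwise, let $v$ be the first vertex of $Q$ having an edge to one of its references that is missing from $H$. The prefix of $Q$ before $v$ is contained in $H$. Choose a set $R$ of $K$ references of $v$ in $Q$ that includes the other end of the missing edge. Then $(v,R)$ is a move that was not performed. Corollary 2.4(b), applied to that prefix, gives

$$\theta<c_H(R\mid B)\le|D_Q(R)\setminus B|\le r.$$

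Hence $j>0$, and $R$ qualifies at line 10. The corresponding set $B'$ contains $B$, and it contains $D_Q(R)$ by Corollary 2.4(c). The number of doubles of $Q$ outside $B'$ is thus at most

$$r-|D_Q(R)\setminus B|\le r-c_H(R\mid B).$$

This recursive call is good, so it succeeds unless an earlier one already has. □

### 3.3. Building and executing the schedule

```
input: a graph G that has a schedule, an integer J ≥ 0
 1  G' ← G
 2  loop
 3      while two non-adjacent vertices u, v of G' are both adjacent
              to all vertices of a (K+1)-clique C do
 4          output G'[C ∪ {u,v}], with C first;  add uv to G'
 5      for w = 1, 2, ..., and for each K-clique S of G',
              run search(S, w, J) until a call succeeds
 6      output the graph returned by this call
 7      if it was returned at line 8 of Algorithm 1 then stop
 8      add the edges of its closure to G'
```
**Algorithm 2:** Construction of a schedule from the unweighted graph.

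A graph output at line 4 has one double. Its two realizations are mirror images, so it implies $uv$. The edges added at line 8 are implied by Theorem 2.2. The output is therefore a schedule.

By Propositions 3.3 and 3.5, line 5 always succeeds with $w\le\omega(G)\le n$. Every member except the last adds an edge to $G'$. So there are at most $n^2$ members, and the running time is polynomial for fixed $J$.

*Proof of Theorem 1.4.* Choose $J$ with $2^{-J}\le\varepsilon$. Proposition 3.4 bounds the number of doubles of each member. On a graph with $\Delta$ doubles, depth-first BP visits at most $n2^\Delta$ nodes, spends $O(n)$ operations at each, and uses polynomial memory. The final check of the edges of $G$ costs $O(n^2)$ operations per leaf. □

With $J=0$, a member may have $2\omega(G)+1$ doubles. However, it consists of two halves that both place the same vertex. We can then match the halves by sorting, in the manner of Horowitz and Sahni [11].

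*Proof of Theorem 1.3.* Run Algorithm 2 with $J=0$. For each member $Z$ returned at line 6 of Algorithm 1, record the graph $H$ and the move $(v,R)$. Put $H_1=H[A_H(v)]$ and $H_2=H[A_H(R)]$. Both graphs are closed and have at most $\omega(G)+1$ doubles. Each edge of $H$ joins a vertex to an earlier neighbor, so $Z$ is the union of $H_1$, $H_2$ and the edges between $v$ and $R$.

We find a real realization of $Z$ in four steps.

1. List the real realizations of $H_1$ and of $H_2$ by BP, with the same placement of the seed.
2. Sort the first list lexicographically by the position of $v$. By Lemma 2.1(d), these positions are pairwise distinct.
3. For each entry $q_2$ of the second list, compute the at most two real points at the prescribed distances from $q_2(R)$. Look them up in the first list by binary search.
4. When an entry $q_1$ is found, test whether $q_1$ and $q_2$ agree on their common vertices. If they do, return their union.

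The result is a realization of $Z$. The procedure does return one, because the two restrictions of $p$ pass the test.

In a closed graph, a full vertex can be placed from $K+1$ references with no further check. So each BP node costs $O(1)$ operations, and the four steps cost $O(n2^{\omega(G)})$. A member output at line 4 of Algorithm 2 costs $O(1)$. The last member is closed and has at most $\omega(G)$ doubles, so listing and checking its real realizations costs $O(n^22^{\omega(G)})$. Summing over the members and using (1.2) completes the proof. □

## 4. The limits of a single order

Throughout this section, $K\ge2$. The obstacle is that a few auxiliary vertices can prune many branches while leaving an ambiguity of their own. A schedule discards these vertices once they have served, whereas an order must keep them.

### 4.1. A graph built from a monotone circuit

Consider a circuit with $N$ nodes, which are inputs or AND and OR gates of fan-in two, and with output node $o$. Let $\tau\ge1$ be the minimum number of true inputs in a satisfying assignment. We use two published results.

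- **Marx** [16]. Unless FPT = W[P], for no constant $\lambda$ can one distinguish $\tau\le k$ from $\tau>\lambda k$ in time $f(k)N^{O(1)}$ with $f$ computable.
- **Dinur and Safra** [7]. For each $\delta\in(0,1)$, it is NP-hard to approximate $\tau$ within a factor $2^{(\log N)^{1-\delta}}$.

Alekhnovich and Razborov [2] used the same circuit problem to show that short resolution proofs are hard to find. The simulation of wires by one-way gadgets is familiar from target set selection [3].

Let $S=S_0\cup\{s_1,s_2\}$ be a $K$-clique. The $K-2$ vertices of $S_0$ are adjacent to all other vertices. **We omit $S_0$ from all lists of neighbors and references.** A vertex placed after $S$ then needs two references, and it is full if it has at least three. For an integer $\ell\ge1$, we attach the following vertices to $S$.

- A vertex $t$, adjacent to $s_1$ and $s_2$.
- For each input, a *fan* $u_1,\dots,u_\ell$, where $u_i$ is adjacent to $s_1$ and $u_{i-1}$, and $u_0=t$. The input is identified with $u_\ell$.
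- For each fan vertex $u_i$, a *flap*: two adjacent vertices $x_i,y_i$, both adjacent to $u_i$ and $s_2$.
- For each gate, one vertex, which is adjacent to $s_1$ if the gate is an OR.
- For each node $g$, a vertex $a_g$ adjacent to $g$ and $s_1$, and a vertex $b_g$ adjacent to $g$, $a_g$ and $s_2$.
- *Links*. A link from a node $g$ to a vertex $h$ is a new vertex adjacent to $g,a_g,b_g$ and $h$. There is one link for each wire of the circuit, and one from $o$ to each $x_i$ of each fan.

The graph $G_\ell$ consists of two copies of this construction that share only $S$. It has $O(N\ell)$ vertices.

**Lemma 4.1.** *For every discretization order of $G_\ell$ and every generic instance, some level of the BP tree has at least $2^W$ nodes, where $W\ge\frac12\min(\ell,\sqrt{\tau\ell})$.*

*Proof.* The seed of the order lies in one copy, which we call the first. The earliest vertex of the second copy outside $S$ has all of its references in $S$. So $S$ precedes the rest of the second copy, to which we now restrict attention.

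*Each node $g$ precedes $a_g$, $b_g$ and the links from $g$.* Indeed, each vertex of this group has exactly two neighbors outside the group, one of which is $g$. The earliest vertex of the group needs both.

Let $P$ be the prefix that ends with $o$. It contains no link from $o$, and it has the following properties.

- The earliest vertex of a flap in $P$ has references $u_i$ and $s_2$, so it comes after $u_i$.
- Each fan is placed in increasing order within $P$. Indeed, the earliest of $u_i,\dots,u_\ell$ can only have the references $s_1$ and $u_{i-1}$.
- The references of a gate are among its incoming links and, for an OR gate, $s_1$. So an AND gate comes after both of its predecessors in the circuit, and an OR gate after at least one.

The inputs in $P$ therefore satisfy the circuit, and $P$ contains at least $\tau$ complete fans.

Let $W\ge1$ be the largest integer such that some level has at least $2^W$ nodes. Call a flap *started* once one of its vertices is placed. Consider the level at which a fan vertex $u_j$ of $P$ is placed. Let $i<j$ be the largest index of a started flap of this fan at that time, or $i=0$ if there is none.

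Keep all vertices other than $u_{i+1},\dots,u_j$ at their positions under $p$. Each of these $j-i$ vertices has $K$ pairwise adjacent references, counting $S_0$, and no other edge constrains them yet. They have $2^{j-i}$ real placements, so $j-i\le W$. Taking $j=W+1,2W+1,\dots$ shows that each complete fan of $P$ has at least $\lfloor(\ell-1)/W\rfloor\ge\ell/W-1$ started flaps.

In $P$, the started flaps can be reflected independently, each in the hyperplane through the positions of $S_0$, $u_i$ and $s_2$. Hence $W\ge\tau(\ell/W-1)$. If $W<\ell/2$, it follows that $W^2\ge\tau\ell/2$. □

**Lemma 4.2.** *The graph $G_\ell$ is discretizable, and $w^*(G_\ell)\le2\sqrt{\tau\ell}+5$.*

*Proof.* Let $\gamma=\lceil\sqrt{\tau\ell}\,\rceil$, and fix a satisfying assignment with $\tau$ true inputs. We start with $S$ and treat the copies one after the other, each in two stages.

*Stage 1.* Place $t$. For each true input $g$, place its fan in increasing order, inserting $x_i,y_i$ after $u_i$ whenever $\gamma$ divides $i$; then place $a_g,b_g$. For each true gate $g$ in topological order, place the links from its true predecessors, then $g,a_g,b_g$. This places $o$.

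*Stage 2.* For each input $g$ and for $i=1,\dots,\ell$, place whichever of $u_i$, $x_i$, $y_i$ and the link to $x_i$ are missing, in this order; then place $a_g,b_g$ if they are missing. Finally, for each gate $g$ in topological order, place its missing incoming links, then $g,a_g,b_g$ if they are missing.

This is a discretization order. Call a vertex of a prefix *fixed* if its position in a realization of that prefix is determined by those of the at most two copies of $t$. A prefix with $f$ non-fixed doubles has at most $2^{2+f}$ realizations. Fixed vertices remain fixed in longer prefixes. A vertex that forms edges or implied pairs with three fixed vertices outside $S_0$ is fixed. Lemma 2.1(c) now gives the following rules.

- If $u_is_2$ is implied, adding it as an edge makes $u_i$ full, so $u_{i-1}s_2$ is implied. Continuing down the fan, we find that $u_1,\dots,u_i$ are fixed. This applies as soon as $y_i$ is placed, since $y_i$ is full with references $x_i,u_i,s_2$.
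- Once $b_g$ is placed, $gs_2$ and $a_gs_2$ are implied. Adding the latter pair makes $a_g$ full, so $gs_1$ is implied. If $g$ is an input, its fan is fixed by the previous rule. If $g$ has a fixed neighbor outside $S$, such as an incoming link, then $g$ is fixed. In both cases $a_g$, $b_g$ and the links from $g$ are fixed too.
- Once $x_i$, $y_i$ and the link to $x_i$ are placed, $x_i$ and $y_i$ are fixed.

So a finished copy is entirely fixed. At any time, the non-fixed doubles comprise at most $\tau\ell/\gamma$ vertices $x_i$ from Stage 1, at most $\gamma$ vertices of the current fan, and at most two others. The width is at most $4+\tau\ell/\gamma+\gamma\le2\sqrt{\tau\ell}+5$. □

### 4.2. Hardness of finding a good order

*Proof of Theorem 1.5(1).* Suppose that such an algorithm exists. Given a circuit and an integer $k\ge1$, set

$$\mu=\rho+\lceil(\log_2N)/k\rceil,\qquad\ell=k\mu^2,$$

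where $\rho$ is a positive integer chosen below. Then $G_\ell$ has $2^{O(k\mu)}$ vertices.

If $\tau\le k$, Lemma 4.2 and (1.2) give $T^*(G_\ell)\le2^{\beta k\mu}$, where $\beta$ depends only on $K$. If $\tau>\rho^2k$, Lemma 4.1 shows that every order has width at least $\frac12\min(k\mu^2,\rho k\mu)=\rho k\mu/2$.

Choose $\rho>2\alpha\beta$. Run the algorithm on $G_\ell$ for $O(2^{\alpha\beta k\mu})$ steps, and accept if it has returned an order of size at most $2^{\alpha\beta k\mu}$. The size is computable by Theorem 2.2. This procedure distinguishes $\tau\le k$ from $\tau>\rho^2k$. Since $2^{k\mu}\le2^{(\rho+1)k}N$, it runs in time $2^{O(k)}N^{O(1)}$. By Marx's theorem, FPT = W[P]. □

*Proof of Theorem 1.5(2).* Take $\ell=N$, so that $n=O(N^2)$. The two lemmas give

$$\tfrac12\sqrt{\tau N}\le w^*(G_\ell)\le7\sqrt{\tau N}.$$

An order of width $w\le\rho\,w^*(G_\ell)$ thus satisfies $\tau\le4w^2/N\le196\rho^2\tau$. For $\rho=2^{(\log n)^{1-\delta}}$ and large $N$, we have $196\rho^2\le2^{(\log N)^{1-\delta/2}}$. The theorem of Dinur and Safra concludes the proof. □

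### 4.3. Two separations

*Proof of Theorem 1.5(3).* Take the circuit whose only node is both input and output. Then $n=\Theta(\ell)$, and by Lemma 4.1 every BP tree has at least $2^{\sqrt\ell/2}$ nodes.

We build a schedule as follows. For each copy and for $i=1,\dots,\ell$, take the graph induced by $S,u_{i-1},u_i,x_i,y_i$ in this order, together with the edge $u_{i-1}s_2$. It has three doubles and implies $u_is_2$. The edge $u_{i-1}s_2$ belongs to $G_\ell$ when $i=1$, and is implied by the preceding member otherwise.

The last member is $G_\ell$ with all edges $u_is_2$ added. After $S$, each copy is ordered as $t,u_1,\dots,u_\ell,a_o,b_o$, then the links, then the $x_i$, then the $y_i$. Its only doubles are $t$ and $a_o$. Hence $\omega(G_\ell)\le4$. □

*Proof of Theorem 1.5(4).* We again use two copies that share $S$. Put $m=\ell+4$. Each copy contains:

- the vertex $t$ and one fan $u_1,\dots,u_\ell$, without flaps;
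- for $1\le i\le m$, a vertex $z_i$ adjacent to $s_1$ and $z_{i-1}$, and a vertex $z'_i$ adjacent to $s_2$, $z_{i-1}$ and $z_i$, where $z_0=t$;
- a vertex $o$ adjacent to $s_1$, $u_\ell$ and $z_m$, with $a_o$ and $b_o$ as before;
- a link from $o$ to each $u_i$ and each $z_i$ with $i\ge1$.

Thus $n=\Theta(\ell)$. After $S$, order each copy as $t,z_1,z_1',\dots,z_m,z'_m,o,a_o,b_o$, then the links, then the fan. Placing $z_i'$ makes $z_is_2$ implied, so $z_i$ and $z_i'$ become fixed in the sense of Lemma 4.2. Placing $b_o$ fixes $o$, $a_o$ and $b_o$, and later vertices are fixed when placed. There are never more than two non-fixed doubles, so $T^*\le16n$.

Now take an order with the minimum number of doubles. As in Lemma 4.1, $S$ precedes the rest of one copy, which we call the second. That copy could instead be placed last, in the order $t,u_1,\dots,u_\ell,o,a_o,b_o$, the links, $z_1,z'_1,\dots,z_m,z'_m$. This gives it $\ell+3$ doubles outside $S$ and changes no reference in the first copy. By optimality, the second copy has at most $\ell+3$ doubles outside $S$.

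In that copy, $o$ precedes $a_o$, $b_o$ and the links, by the argument of Lemma 4.1. So $u_\ell$ or $z_m$ precedes $o$. Suppose that $z_m$ does. For each $i$, the earliest vertex of $\{z_j,z'_j:j\ge i\}$ can only have as references $z_{i-1}$ and one of $s_1,s_2$. It is thus a double, equal to $z_i$ or $z_i'$. This gives $m>\ell+3$ doubles, a contradiction.

Hence $u_\ell$ precedes $o$. As in Lemma 4.1, the fan is then placed in increasing order, and the level of $u_\ell$ has at least $2^\ell$ real nodes. □

## 5. Conclusions

For generic instances with exact distances in fixed dimension, the worst-case performance of the best discretization order can be attained, up to a polynomial factor, without finding that order. From dimension two onward, choosing a single order cannot give such a guarantee unless FPT = W[P]. The number of doubles can be exponentially misleading for a complete order. It is nevertheless an appropriate objective for each member of a schedule, and in that role it admits the approximation scheme of Theorem 1.4.

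Two limitations suggest further work. First, $T^*(G)$ is a worst-case quantity. When references are not pairwise adjacent, some spheres may have no real intersection on a particular instance, and its tree may be smaller. We do not know whether one can compete with the best order for each individual instance. Second, Lemma 2.1 requires exact generic data. An extension to interval distances, which are central in the applications surveyed in [6], would need a quantitative version of that lemma.
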